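# The Effective Dimension Determines the Optimal Uniform Error Bound of Gaussian Process Regression on Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety certificates for Gaussian process models bound the regression error by $\sqrt\beta$ posterior standard deviations on a whole domain. The worst-case order of $\beta$ over all training sets of a given size is known, but an individual training set can need much less. We determine the smallest valid $\beta$ for each training set. For the squared exponential kernel and a range of rational quadratic kernels, it equals $2\log((M+D_N)/\delta)$ up to an error logarithmic in this value. Here $D_N$ is the trace of the smoother matrix, $M$ is the size of the domain in lengthscales, and $\delta$ is the failure probability. The constants do not depend on the number or position of the inputs, or on the positive noise level. The upper bound also holds without noise. Matérn kernels obey the same law up to an iterated logarithm of the signal-to-noise ratio. We apply the result to tracking control.

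## 1 Introduction

A controller that relies on a learned model needs an error bound at every state it may visit. Lederer, Umlauft and Hirche [1, Theorem 3.1] gave such a bound for a function $f$ drawn from a Gaussian process (GP). With probability at least $1-\delta$,
$$|f(x)-\nu_N(x)|\le\sqrt{\beta(\tau)}\,\sigma_N(x)+\gamma(\tau)\quad\forall x\in\mathbb X,\qquad \beta(\tau)=2\log\frac{M(\tau,\mathbb X)}{\delta}.\tag{1}$$
Here $\nu_N$ and $\sigma_N$ are the posterior mean and standard deviation, $M(\tau,\mathbb X)$ is a covering number, and $\gamma(\tau)$ collects continuity estimates. Making $\gamma(\tau)$ negligible requires a grid constant $\tau$ that is polynomially small in the sample size $N$. In dimension $d$, this leads to $\beta$ of order $d\log N$.

Zheng [2] recently showed that, at a fixed noise level, the worst case over training sets has order $\log\log N$ for the squared exponential kernel and $\log N$ for Matérn kernels. That work also shows that concentrated data need less. A controller is built from one particular training set, so the question is which property of that set determines $\beta$.

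Our main contribution is to show that this property is the effective dimension. We prove upper and lower bounds whose leading terms agree, including the constant, for arbitrary training inputs. They involve no grid constant, no Lipschitz constant of $f$ and no additive error. The key step for analytic kernels is a volume inequality: conditioning on data enlarges the complexified, normalized feature manifold by at most a constant times the effective dimension.

Section 2 fixes the setting and reviews earlier bounds. Section 3 states the results. Section 4 applies them to control, and Section 5 evaluates the explicit bound. The theorems are proved in the appendix.

## 2 Background

### 2.1 Gaussian Process Regression and Uniform Error Bounds

Let $\mathbb X\subset\mathbb R^d$ be compact, and let $M=M(1,\mathbb X)$ be the least number of closed unit balls covering it. Consider inputs $x_1,\dots,x_N\in\mathbb X$, outputs $y\in\mathbb R^N$, a kernel $k$ and a noise variance $\sigma_n^2\ge0$. If $\sigma_n=0$, the inputs are assumed distinct. With $K=[k(x_i,x_j)]$ and $\mathbf k(x)=[k(x_i,x)]$, GP regression [3] gives
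$$\nu_N(x)=\mathbf k(x)^\top(K+\sigma_n^2I)^{-1}y,\qquad \sigma_N^2(x)=k(x,x)-\mathbf k(x)^\top(K+\sigma_n^2I)^{-1}\mathbf k(x).$$
The smoother matrix and the effective dimension [4] are
$$H=K(K+\sigma_n^2I)^{-1},\qquad D_N=\operatorname{tr}H\le N.$$

**Definition 2.1.** The failure probability and the optimal scaling factor of a training set are
$$p_N(\beta)=P\big(\exists x\in\mathbb X:\ |f(x)-\nu_N(x)|>\sqrt\beta\,\sigma_N(x)\big),\qquad \beta_N^*(\delta)=\inf\{\beta\ge0:\ p_N(\beta)\le\delta\}.$$

### 2.2 Related Work

The grid argument behind (1) goes back to Srinivas et al. [5], and its continuity estimates were refined in [6]. For noise-free data, Tuo and Wang [7] use chaining to obtain a factor $\beta$ proportional to $\log(e/\sigma_N(x))$, which is unbounded near the inputs. Liu and Kok [8] apply chaining to the prior metric. Bounds for a fixed function of bounded kernel norm, such as [9], concern a different model.

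The closest work is [2]. It determines, up to constant factors, the worst case over all training sets and, for the squared exponential kernel, over those contained in a ball. Its argument for that kernel truncates the features at a degree that grows with the sample size, and its constants depend on the noise level. Our argument for analytic kernels uses no truncation. The worst-case growth of $D_N$ itself is studied in [10].

Several of our tools are classical. Tube formulas relate simultaneous bands to the volume of a normalized feature manifold [11], and suprema of random holomorphic fields are studied in [12]. We bound a supremum by a high moment as in [13], use the mean value inequality of Lelong and of Michael and Simon [14, 15], and integrate by parts in the manner of Chern, Levine and Nirenberg [15]. Adaptive dyadic partitions go back to Birman and Solomyak [16]. The lower bound applies Ball's form of the Brascamp–Lieb inequality [17] to Gaussian slabs, following Schechtman and Schmuckenschläger [18].

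## 3 Optimal Probabilistic Uniform Error Bound

Section 3.1 states the main result. Its two halves are given in stronger forms in Sections 3.2 and 3.3, and Section 3.4 treats growing data sets.

### 3.1 Exploiting the Effective Dimension

We use the probabilistic model of [1].

**Assumption 3.1.** The function $f$ is a continuous sample of $\mathcal{GP}(0,k)$. The inputs are fixed, and $y_i=f(x_i)+\epsilon_i$ with i.i.d. $\mathcal N(0,\sigma_n^2)$ noise independent of $f$.

Signal variance and lengthscales can be removed by rescaling, so we normalize them to one.

**Assumption 3.2.** The kernel is $k(x,x')=\int e^{i\xi^\top(x-x')}S(\xi)\,d\xi$, satisfies $k(x,x)=1$, and has one of the following types.

- **(SE)** $k(x,x')=\exp(-\|x-x'\|^2/2)$.
- **(RQ)** $k(x,x')=(1+\|x-x'\|^2/(2\alpha))^{-\alpha}$ with $\alpha>\max\{d,2\}$.
- **(Mat)** $S(\xi)(1+\|\xi\|^2)^{\alpha+d/2}$ is bounded above and away from zero for some $\alpha>0$.

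Type (Mat) includes all Matérn kernels, even those whose samples are not Lipschitz. Throughout, $c,C,q$ are positive constants that may change from line to line. They depend only on $d$ and $k$, and never on $\mathbb X$, $N$, the inputs, $\sigma_n$ or $\delta$.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold with $\sigma_n>0$. For $\delta\in(0,\frac12]$, set*
$$\ell=2\log\frac{M+D_N}{\delta}.$$
*For types (SE) and (RQ),*
$$\ell-\log\ell-C\ \le\ \beta_N^*(\delta)\ \le\ \ell+2d\log\ell+C.\tag{2}$$
*For type (Mat), with $L_N=1+\frac12\log(1+N/\sigma_n^2)$,*
$$\ell-\log\ell-C\ \le\ \beta_N^*(\delta)\ \le\ \ell+C\log\ell+3\log L_N+C.\tag{3}$$

Thus the maximal standardized error behaves like the maximum of $M+D_N$ independent Gaussian variables, however the inputs are clustered or repeated.

The effective dimension is at most twice the information gain $\frac12\log\det(I+K/\sigma_n^2)$. For (SE) on a fixed domain with fixed noise, the latter is $O((\log N)^{d+1})$ [5], so (2) implies the $\log\log N$ upper bound of [2]. The information gain cannot replace $D_N$ in (2): under repeated measurements at one point it diverges, whereas $D_N<1$.

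**Remark 3.1.** The Lipschitz condition on $k$ used in [1] is not enough for such a result. Take $\mathbb X=[0,1]^d$, $\sigma_n=1$ and all inputs at the origin. Let $f(x)=g_0+N^{-1/2}g(\sqrt Nx)$, where $g_0$ is standard normal and $g$ is an independent (SE) process. The kernel is $1$-Lipschitz and $D_N<1$. Predicting by the mean output shows $\sigma_N^2\le3/N$. Even given $g_0$ and $g(0)$, increments over distances of at least $2/\sqrt N$ have variance at least $(1-2e^{-2})/N$. Sudakov's inequality and Gaussian concentration then give $\beta_N^*(\frac12)\ge c\log N$ for large $N$.

### 3.2 Upper Bounds at Every Noise Level

The upper bounds hold as tail estimates and include interpolation.

**Theorem 3.2.** *Let Assumption 3.1 hold with $\sigma_n\ge0$ and a kernel of type (SE) or (RQ). For all $\beta\ge2$,*
$$p_N(\beta)\le\sqrt2\,e^d\Big(3+\frac{\beta}{2d}\Big)^d\big(C_1M+2^{d+1}C_2D_N\big)\,e^{-\beta/2}.\tag{4}$$
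*For (SE), $C_1=4^d$ and $C_2=d!$. For (RQ), $C_1$ and $C_2$ depend only on $d$ and $\alpha$.*

In particular, for fixed $\mathbb X$ and $\delta$, the factor $2\log N+O(\log\log N)$ is valid for any $N$ noise-free observations. The unbounded weight of [7] is therefore unnecessary for these kernels. For finite smoothness, it can be replaced by an additive iterated logarithm.

**Theorem 3.3.** *Let Assumption 3.1 hold with $\sigma_n\ge0$ and a kernel of type (Mat). Fix $\vartheta>2$. For all $\beta\ge0$, the bound*
$$|f(x)-\nu_N(x)|\le\sigma_N(x)\sqrt{\beta+\vartheta\log\log\frac{e}{\sigma_N(x)}}\quad\forall x\in\mathbb X\tag{5}$$
*fails with probability at most $C_\vartheta(M+D_N)(1+\beta)^qe^{-\beta/2}$, where $C_\vartheta$ depends only on $d,k,\vartheta$. The right side of (5) is read as zero where $\sigma_N(x)=0$.*

The statement is false for $\vartheta<2$. Take $k(x,x')=e^{-|x-x'|}$ on $[0,1]$ and one noise-free observation at $0$. The error is $e^{-x}W(e^{2x}-1)$ for a Brownian motion $W$. By the law of the iterated logarithm, (5) then fails almost surely for every $\beta$.

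### 3.3 A Lower Bound for Every Kernel

The converse needs no special kernel. It also covers bands with a different center or a varying scaling factor. Let $G(\beta)=P(g^2>\beta)$ for a standard normal variable $g$.

**Theorem 3.4.** *Let Assumption 3.1 hold with $\sigma_n>0$ and $k(x,x)>0$. For all measurable predictions $\hat f_i(y)$ and all $\beta_1,\dots,\beta_N\ge0$,*
$$P\big(|f(x_i)-\hat f_i(y)|\le\sqrt{\beta_i}\,\sigma_N(x_i)\ \ \forall i\big)\le\prod_{i=1}^N\big(1-G(\beta_i)\big)^{H_{ii}}.\tag{6}$$
*In particular, $1-p_N(\beta)\le e^{-D_NG(\beta)}$. Under Assumption 3.2, moreover,*
$$1-p_N(\beta)\le e^{-c(M+D_N)G(\beta)}.\tag{7}$$

The noise may be arbitrarily small, but we claim no lower bound for $\sigma_n=0$.

**Remark 3.2.** If inputs are selected from past data and $N$ is a finite stopping time, the conditional law of $f$ is still the usual posterior (cf. [7]). Theorems 3.1–3.4 then hold conditionally on the data, with the realized $D_N$. They are not simultaneous in $N$.

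### 3.4 Analysis of Asymptotic Behavior

For growing data sets, the maximal standardized error is determined up to a vanishing additive term.

**Theorem 3.5.** *Fix $\mathbb X=[0,1]^d$, $\delta\in(0,\frac12]$ and the kernel, and let Assumption 3.1 hold.*

*(i) For (SE) and (RQ), consider any sequence of training sets and positive noise levels. Then $\beta_N^*(\delta)$ is bounded if and only if $D_N$ is bounded. If $D_N\to\infty$, then*
$$\sup_{x\in\mathbb X}\frac{|f(x)-\nu_N(x)|}{\sigma_N(x)}-\sqrt{2\log D_N}\ \to\ 0\quad\text{in probability.}$$

*(ii) For (Mat), fix $\sigma_n>0$ and $1\le m\le d$. If the $N=n^m$ inputs form the grid $\{0,\frac1n,\dots,\frac{n-1}n\}^m\times\{0\}^{d-m}$, then*
$$\beta_N^*(\delta)=\frac{2m}{2\alpha+m}\log N+O(\log\log N).$$

In (ii), the band covers the whole cube, yet its leading term depends only on the smoothness and the dimension of the data.

## 4 Safety Guarantees for Control of Unknown Dynamical Systems

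We use the system and controller of [1]. Consider $\dot x_1=x_2$, $\dot x_2=f(x)+u$, where subscripts now denote coordinates. For a twice continuously differentiable reference $x_d$ and gains $\lambda,k_c>0$, set $e_1=x_1-x_d$, $e_2=\dot e_1$, $r=\lambda e_1+e_2$ and
$$u=-\nu_N(x)+\ddot x_d-k_cr-\lambda e_2.$$

**Theorem 4.1.** *Under the conditions of Theorem 3.1, let $\beta$ be the upper bound in (2) or (3). With probability at least $1-\delta$, every closed-loop trajectory that remains in $\mathbb X$ satisfies*
$$\limsup_{t\to\infty}|e_1(t)|\le\frac{\sqrt\beta}{\lambda k_c}\,\limsup_{t\to\infty}\sigma_N(x(t)).$$

## 5 Numerical Evaluation

We evaluate (4) for the synthetic example of [1]. It uses a squared exponential kernel, $\mathbb X=[-6,4]\times[-4,4]$, $N=81$ and $\delta=0.01$. For the choice $\tau=10^{-8}$ made there, $M(\tau,\mathbb X)\ge80/(\pi\tau^2)$, so $\beta(\tau)>89$.

The text of [1] does not list the lengthscales, so we consider two ranges and treat the hyperparameters as known. We cover the rescaled domain by squares of side $\sqrt2$ and use only $D_N\le81$.

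| Lengthscales | Bound on $M$ | $\beta$ | Right side of (4) |
|---|---|---|---|
| at least $1$ | $48$ | $40$ | below $0.008$ |
| at least $0.1$ | $4047$ | $48$ | below $0.006$ |

Both values hold for all positions of the inputs and all noise levels, with no additive term.

## 6 Conclusion

For three standard kernel families, the optimal scaling factor of a noisy training set has leading term $2\log((M+D_N)/\delta)$, up to an iterated logarithm in the Matérn case. The lower bound in terms of $D_N$ holds for every kernel. The upper bounds need more structure than (1), and we have computed their constants only for the squared exponential kernel. Rational quadratic kernels with small $\alpha$ are not covered.

## A Proof of Theorem 3.1

We first introduce notation used in all proofs. Let $\mathcal H$ be the real Hilbert space of $v\in L^2(S\,d\xi)$ with $v(-\xi)=\overline{v(\xi)}$. The features $\Phi(x)=(\xi\mapsto e^{i\xi^\top x})$ satisfy $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. We identify $v$ with the function $g(x)=\langle\Phi(x),v\rangle$. Writing $g(x)=\int e^{i\xi^\top x}\hat g(\xi)\,d\xi$, we have $\|g\|^2=\int|\hat g|^2/S$.

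Define $Ag=(g(x_i))_{i\le N}$ and
$$B=A^*(K+\sigma_n^2I)^{-1}A,\qquad T=I-B.$$
Since $K=AA^*$, the operator $B$ has finite rank, $0\preceq B\preceq I$ and $\operatorname{tr}B=D_N$. The error $f-\nu_N$ is centered Gaussian, independent of $y$, with covariance $\langle T\Phi(x),\Phi(x')\rangle$.

With $w=(K+\sigma_n^2I)^{-1}\mathbf k(x)$, we have
$$\sigma_N^2(x)=\|\Phi(x)-A^*w\|^2+\sigma_n^2\|w\|^2,\qquad g(x)=\langle\Phi(x)-A^*w,g\rangle+w^\top Ag.$$
The Cauchy–Schwarz inequality gives
$$g(x)^2\le\sigma_N^2(x)\big(\|g\|^2+\sigma_n^{-2}\|Ag\|^2\big).\tag{8}$$
For $\sigma_n=0$, this holds without the last term whenever $Ag=0$.

*Proof of Theorem 3.1.* We use Theorems 3.2–3.4, which are proved independently below. Note that $\ell>1$.

Suppose $p_N(\beta)\le\delta$. Then (7) gives $c(M+D_N)G(\beta)\le-\log(1-\delta)\le2\delta$. Since $G(\beta)\ge c(1+\beta)^{-1/2}e^{-\beta/2}$, it follows that $\beta+\log(1+\beta)\ge\ell-C$. Either $\beta\ge\ell$ or $\log(1+\beta)\le\log(2\ell)$, and the lower bound follows in both cases.

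Theorem 3.2, and Theorem 3.3 with $\vartheta=3$, give failure probabilities of at most $C'(M+D_N)(1+\beta)^qe^{-\beta/2}$, with $q=d$ in the first case. At $\beta=\ell+2q\log\ell+C$, this is at most
$$\delta\,C'(2+2q+C)^qe^{-C/2},$$
which is at most $\delta$ for large $C$. This proves (2). Finally, (8) with $g=k(\cdot,x)$ gives $\sigma_N^2(x)\ge(1+N/\sigma_n^2)^{-1}$. Hence $\log(e/\sigma_N(x))\le L_N$, which proves (3). ∎

## B Proof of Theorem 3.2

We extend the standardized error to complex arguments, bound the volume of its feature manifold, and apply a mean value inequality on that manifold.

Write $dd^c=\frac{i}{2\pi}\partial\bar\partial$. Then $(dd^cu)^d$ has Lebesgue density $d!\,\pi^{-d}\det[\partial_j\bar\partial_lu]$ on $\mathbb C^d$. Inequalities between $(1,1)$-forms refer to their Hermitian coefficient matrices. They are preserved under wedge products with nonnegative $(1,1)$-forms.

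We extend $B$ and $T$ complex linearly to $L^2(S\,d\xi)$, with the inner product linear in its first argument. Let $\eta=\operatorname{Im}z$. The map $\Phi(z)=e^{i\xi^\top z}$ is holomorphic on the following domain $\Omega$:

- For (SE), $\Omega=\mathbb C^d$ and $\|\Phi(z)\|^2=e^{2\|\eta\|^2}$.
- For (RQ), $\Omega=\{s>0\}$ with $s=1-2\|\eta\|^2/\alpha$, and $\|\Phi(z)\|^2=s^{-\alpha}$.

Put $\phi=\Phi/\|\Phi\|$, $\omega_0=dd^c\log\|\Phi\|^2$ and $U=\{z:\operatorname{dist}(z,\mathbb X)\le1\}$. We have $U\subset\Omega$, using $\alpha>2$ for (RQ). The first lemma collects what we need from the prior.

**Lemma B.1.** *With $C_1,C_2$ as in Theorem 3.2:*

*(a) $dd^c\|z\|^2\le\omega_0$ and $\int_U\omega_0^d\le C_1M$.*

*(b) There is a smooth $\Upsilon\ge0$ on $\Omega$ with compact sublevel sets and bounded gradient in the metric $\omega_0$.*

*(c) $\int_\Omega|\langle\phi,v\rangle|^2\,\omega_0^d\le C_2\|v\|^2$ for all $v$.*

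*Proof.* The coefficient matrix $[\partial_j\bar\partial_l\log\|\Phi\|^2]$ is $I$ for (SE). For (RQ), it is
$$\frac Is+\frac{4\eta\eta^\top}{\alpha s^2},\qquad\text{with determinant }(2-s)s^{-d-1}.$$
In both cases it dominates $I$ and is bounded for $\|\eta\|\le1$. The set $U$ is covered by $M$ balls of radius $2$, each of mass $4^d$ under $(dd^c\|z\|^2)^d$. This proves (a).

For (b), take $\Upsilon=\sqrt{1+\|z\|^2}$, and add $-\alpha\log s$ for (RQ). The complex gradient of the added term has outer product $4\eta\eta^\top/s^2$, which is at most $\alpha$ times the matrix above.

For (c), let $m(\eta)$ be the density of $\omega_0^d$. Plancherel's theorem in $\operatorname{Re}z$ shows that we may take
$$C_2=(2\pi)^d\sup_\xi\ S(\xi)\int e^{-2\xi^\top\eta}\,\frac{m(\eta)}{\|\Phi(i\eta)\|^2}\,d\eta.$$
For (SE), $S=(2\pi)^{-d/2}e^{-\|\xi\|^2/2}$ and the integral is $d!\,\pi^{-d}(\pi/2)^{d/2}e^{\|\xi\|^2/2}$. Hence $C_2=d!$.

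For (RQ), put $\mu=\alpha-d/2$ and $u=\sqrt{2\alpha}\|\xi\|$, and let $\mathsf I,\mathsf K$ denote the modified Bessel functions. Then $S=Cu^\mu\mathsf K_\mu(u)$ [19, Theorem 6.13]. Since $\alpha>d$, Poisson's integral formula bounds the integral by
$$C\int_{s>0}e^{-2\xi^\top\eta}s^{\alpha-d-1}d\eta=C'u^{1-\mu}\mathsf I_{\mu-1}(u).$$
The Wronskian identity $\mathsf I_{\mu-1}\mathsf K_\mu+\mathsf I_\mu\mathsf K_{\mu-1}=1/u$ gives $u\,\mathsf I_{\mu-1}\mathsf K_\mu\le1$. Hence $C_2<\infty$. ∎

Until the last step of the proof, assume $\|B\|<1$, which holds if $\sigma_n>0$. Define
$$\Psi=T^{1/2}\Phi,\qquad b=\langle B\phi,\phi\rangle,\qquad t=1-b,\qquad \omega=dd^c\log\|\Psi\|^2=\omega_0+dd^c\log t.$$
Then $t\ge1-\|B\|>0$, and $\omega$ is smooth and nonnegative. The next lemma is the volume inequality. Its bound does not depend on $\|B\|$.

**Lemma B.2.** *For $0\le j\le d$,*
$$\int_U\omega^j\wedge\omega_0^{d-j}\le V:=C_1M+2^{d+1}C_2\operatorname{tr}B.$$

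*Proof.* We first show that
$$t\,\omega\le\omega_0,\qquad \tfrac{i}{2\pi}\,\partial t\wedge\bar\partial t\le b\,t\,\omega_0.\tag{9}$$
Fix a point and a complex direction $\zeta$. Write $\partial_\zeta\Phi/\|\Phi\|=a\phi+v$ with $v\perp\phi$. Then $\partial_\zeta\bar\partial_\zeta\log\|\Phi\|^2=\|v\|^2$, while
$$\partial_\zeta\bar\partial_\zeta\log\|\Psi\|^2=\frac{\operatorname{dist}(\partial_\zeta\Psi,\mathbb C\Psi)^2}{\|\Psi\|^2}\le\frac{\langle Tv,v\rangle}{t}\le\frac{\|v\|^2}{t}.$$
Furthermore, $\partial_\zeta t=\langle Tv,\phi\rangle=-\langle Bv,\phi\rangle$. By Cauchy–Schwarz,
$$|\partial_\zeta t|^2\le t\langle Tv,v\rangle\qquad\text{and}\qquad|\partial_\zeta t|^2\le b\langle Bv,v\rangle.$$
Adding these with weights $b$ and $t$ gives $|\partial_\zeta t|^2\le bt\|v\|^2$. This proves (9).

Let $I_j=\int_\Omega b\,\omega^j\wedge\omega_0^{d-j}$. Applying Lemma B.1(c) to the eigenvectors of $B$ gives $I_0\le C_2\operatorname{tr}B$. All $I_j$ are finite by (9).

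For $j\ge1$, the form $\Xi=\omega^{j-1}\wedge\omega_0^{d-j}$ is closed. Integration by parts, $\partial b=-\partial t$ and (9) give
$$I_j-I_{j-1}=\int_\Omega b\;dd^c\log t\wedge\Xi=\int_\Omega\frac{i}{2\pi}\frac{\partial t\wedge\bar\partial t}{t}\wedge\Xi\le I_{j-1}.$$
To justify the integration by parts, insert $\chi(\Upsilon/R)$, where $\chi$ is smooth, compactly supported and equal to one near zero. Both $\bar\partial\log t$ and $\Xi$ are bounded in the metric $\omega_0$, by (9) and $t\ge1-\|B\|$. By Lemma B.1(b), the additional term is $O(I_0/R)$ for fixed $B$, and it vanishes as $R\to\infty$. Thus $I_j\le2^jI_0$.

Finally, let $J_j$ be the integral in the statement. Splitting $1=b+t$ and using $t\omega\le\omega_0$ gives $J_j\le I_j+J_{j-1}$. Hence $J_j\le J_0+2^{d+1}I_0\le V$. ∎

The following mean value inequality is classical [14, 15]. We include the proof because the target space is infinite-dimensional.

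**Lemma B.3.** *Let $F$ be a holomorphic map from an open set $\Omega'\subset\mathbb C^d$ to a Hilbert space, with $F(x)=0$. For $r>0$, let $\rho=\|F\|^2+r\|z-x\|^2$, and assume that $\{\rho\le r\}\subset\Omega'$ is compact. Every nonnegative plurisubharmonic $w\in C^2(\Omega')$ satisfies*
$$r^dw(x)\le\int_{\{\rho\le r\}}w\,(dd^c\rho)^d.$$

*Proof.* Give $\Omega'$ the Kähler metric induced by the embedding $(F,\sqrt r(z-x))$. Its volume form is $d\mathrm{vol}=\frac{\pi^d}{d!}(dd^c\rho)^d$. Its Laplacian is four times the trace of the complex Hessian relative to that of $\rho$, so $\Delta\rho=4d$ and $\Delta w\ge0$. Since $\rho$ is the squared norm of an isometric embedding, $\|\nabla\rho\|^2\le4\rho$.

Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1-\varepsilon]$ and zero on $[1,\infty)$. Put $\Theta(u)=\int_u^\infty\chi$ and $m(s)=\int w\,\chi(\rho/s)\,d\mathrm{vol}$ for $0<s\le r$. Green's formula gives
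$$0\le\int s\,\Theta(\rho/s)\,\Delta w\,d\mathrm{vol}=-\int w\Big(4d\,\chi(\rho/s)+\chi'(\rho/s)\frac{\|\nabla\rho\|^2}{s}\Big)d\mathrm{vol}\le-4d\,m(s)+4s\,m'(s).$$
Hence $m(s)/s^d$ is nondecreasing. As $s\to0$, the set $\{\rho\le s\}$ shrinks to $x$ and has volume $(1+o(1))\pi^ds^d/d!$. Therefore $m(r)\ge(1-\varepsilon)^dr^dw(x)\pi^d/d!$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 3.2.* Take an orthonormal basis $(v_l)$ of the real space $\mathcal H$ and independent real standard normal variables $g_l$. Define
$$W(z)=\sum_lg_l\langle\Psi(z),v_l\rangle,\qquad Z=W/\|\Psi\|.$$
The series converges almost surely in $L^2_{\rm loc}(\Omega)$, so $W$ is holomorphic. On $\mathbb X$, the process $Z$ has the law of $(f-\nu_N)/\sigma_N$.

Let $p=\beta/2\ge1$. At any $z\in\Omega$, the variable $|Z(z)|^2$ is distributed as a convex combination of $g_1^2$ and $g_2^2$. Jensen's inequality and the Stirling bound $\Gamma(p+\frac12)\le\sqrt{2\pi}(p/e)^p$ give
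$$E|Z(z)|^{2p}\le E|g_1|^{2p}=\frac{2^p\,\Gamma(p+\frac12)}{\sqrt\pi}\le\sqrt2\,\beta^pe^{-p}.\tag{10}$$

Fix $x\in\mathbb X$ and $r>0$. Put $u=\Psi(x)/\|\Psi(x)\|$ and $a(z)=\langle\Psi(z),u\rangle$. On $\Omega'=\{a\ne0\}$, define
$$F=\Psi/a-u,\qquad w=|W/a|^{2p}.$$
Then $F(x)=0$ and $1+\|F\|^2=\|\Psi\|^2/|a|^2$. Hence $w=|Z|^{2p}(1+\|F\|^2)^p$ and
$$\omega=dd^c\log(1+\|F\|^2)\ge(1+\|F\|^2)^{-2}\,dd^c\|F\|^2.$$
The set $\{\rho\le r\}$ lies in the closed unit ball around $x$, and thus in $U$. On it, $|a|^2\ge\|\Psi\|^2/(1+r)$ is bounded away from zero, so the set is compact in $\Omega'$. On this set we also have
$$w\le(1+r)^p|Z|^{2p},\qquad dd^c\rho\le\theta:=(1+r)^2\omega+r\omega_0.$$
The form $\theta$ does not depend on $x$. Lemma B.3 therefore yields
$$\sup_{x\in\mathbb X}|Z(x)|^{2p}\le r^{-d}(1+r)^p\int_U|Z|^{2p}\,\theta^d.$$

By Lemma B.2, $\int_U\theta^d\le((1+r)^2+r)^dV\le(1+r)^{3d}V$. Choose $r=d/(p+2d)$, so that
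$$r^{-d}(1+r)^{p+3d}=(1+1/r)^d(1+r)^{p+2d}\le(3+p/d)^de^d.$$
Taking expectations with (10) and applying Markov's inequality at level $\beta^p$ proves (4).

If $\sigma_n=0$, apply this argument to $(1-\varepsilon)B$. On any finite subset of $\{x\in\mathbb X:\sigma_N(x)>0\}$, the standardized Gaussian vectors converge in law as $\varepsilon\to0$. The failure event is open, so its bound passes to the limit. Exhausting a countable dense subset and using continuity extends the bound to all of $\{\sigma_N>0\}$. On $\{\sigma_N=0\}$, the error vanishes identically almost surely, again by continuity and separability. ∎

## C Proof of Theorem 3.3

Consider the half-open dyadic cubes $Q$ that meet $\mathbb X$, with side $h=2^{-j}$ at level $j\ge0$. Let $n(Q)$ count the inputs in the closed concentric cube $3Q$. Call $Q$ *active* if
$$n(Q)\,h^{2\alpha}>\sigma_n^2.$$
Call it *terminal* if it is not active but all its ancestors are. Put $a=\min\{\alpha,1\}/2$.

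**Lemma C.1.** *Each level has at most $CD_N$ active cubes. On a terminal cube of side $h$, we have $ch^\alpha\le\sigma_N(x)\le Ch^a$.*

*Proof.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac32,\frac32]^d$ and is supported in $(-\frac52,\frac52)^d$. Suppose $h\le1$ and the summands of $g=\sum_lc_l\psi((\cdot-z_l)/h)$ have disjoint supports. For a fixed integer $n\ge\alpha+d/2$,
$$\|g\|^2\le Ch^{-2\alpha-d}\int|\hat g|^2(1+h^2\|\xi\|^2)^n\,d\xi\le Ch^{-2\alpha}\sum_lc_l^2.\tag{11}$$
The last step holds because the integral is a weighted sum of squared $L^2$ norms of derivatives, and is therefore additive over disjoint supports.

Split the active cubes of one level into $5^d$ classes by their position modulo $5$. Within a class, the bumps centered at the cubes have disjoint supports. Every nonzero $g$ in their span satisfies
$$\|Ag\|^2\ge\sum_Qc_Q^2\,n(Q)>\sigma_n^2h^{-2\alpha}\sum_Qc_Q^2\ge\sigma_n^2\|g\|^2/C.$$
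By the min–max principle, $K$ has at least as many eigenvalues above $\sigma_n^2/C$ as the class has cubes. Each contributes at least $1/(1+C)$ to $D_N$. This proves the first claim.

Let $x$ lie in a terminal cube $Q$, and take $g=\psi(3(\cdot-x)/h)$. Its support lies in $3Q$, so $\|Ag\|^2\le n(Q)\le\sigma_n^2h^{-2\alpha}$. Now (8) and (11) give $\sigma_N(x)\ge ch^\alpha$.

The upper bound is trivial at level zero. Otherwise, the parent of $Q$ is active. There are then $n'\ge1$ inputs within distance $Ch$ of $x$, with $\sigma_n^2/n'<(2h)^{2\alpha}$. Since $\int\|\xi\|^{2a}S<\infty$, we have $\|\Phi(x)-\Phi(x')\|\le C\|x-x'\|^a$. The average of these $n'$ outputs thus predicts $f(x)$ with mean square error at most $Ch^{2a}$. The posterior mean does at least as well. ∎

Next, we approximate the features on a cube by a space of bounded dimension.

**Lemma C.2.** *On a cube $Q$ of side $h\le1$, we can write $\Phi=\Pi+R$, where $\Pi$ takes values in a subspace of dimension at most $C$, and*
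$$\|R(x)\|\le Ch^\alpha,\qquad\|R(x)-R(x')\|\le Ch^\alpha(\|x-x'\|/h)^a.$$

*Proof.* Let $x_0$ be the center of $Q$ and $m=\lfloor\alpha\rfloor+1$. Set
$$\Pi(x)(\xi)=\mathbf 1_{\{\|\xi\|\le1/h\}}\,e^{i\xi^\top x_0}\sum_{l<m}\frac{(i\xi^\top(x-x_0))^l}{l!}.$$
For $\|\xi\|\le1/h$, Taylor's theorem bounds $|R(x)(\xi)-R(x')(\xi)|$ by $C\|\xi\|^mh^{m-1}\|x-x'\|$. For other $\xi$, this difference is at most $2(\|\xi\|\|x-x'\|)^a$. Since $a<\alpha<m$,
$$\int_{\|\xi\|\le1/h}\|\xi\|^{2m}S\le Ch^{2\alpha-2m},\qquad\int_{\|\xi\|>1/h}\|\xi\|^{2a}S\le Ch^{2\alpha-2a}.$$
This gives the increment bound. The bound on $\|R(x)\|$ then follows from $\|R(x_0)\|^2=\int_{\|\xi\|>1/h}S\le Ch^{2\alpha}$. ∎

*Proof of Theorem 3.3.* On a terminal cube $Q$, the process $Z=(f-\nu_N)/\sigma_N$ has the unit feature vectors
$$\frac{T^{1/2}\Phi(x)}{\sigma_N(x)}=\frac{T^{1/2}\Pi(x)}{\sigma_N(x)}+\frac{h^\alpha}{\sigma_N(x)}\cdot\frac{T^{1/2}R(x)}{h^\alpha}.$$
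By the two lemmas, the second summand is a scalar in $[0,C]$ times a bounded, $a$-Hölder function of $x/h$. The first summand therefore lies in a ball of bounded radius and dimension. Discretizing this ball, the scalar and $Q$ separately shows that the feature vectors have covering numbers at most $(C/\varepsilon)^q$ for $\varepsilon\le1$.

For large $u$, split $Q$ into at most $Cu^{2q}$ sets of feature diameter at most $u^{-2}$. Dudley's entropy bound [20, Theorem 1.3.3] gives, on each set,
$$E\sup Z\le C\int_0^{u^{-2}}\sqrt{\log(C/\varepsilon)}\,d\varepsilon\le C/u.$$
By the Borell–TIS inequality [20, Theorem 2.1.1], $\sup|Z|$ on that set exceeds $u$ with probability at most $2e^{-(u-C/u)^2/2}$. Summing, and enlarging $C$ to cover small $u$, we obtain
$$P\big(\sup\nolimits_QZ^2>\beta\big)\le C(1+\beta)^qe^{-\beta/2}\qquad\forall\beta\ge0.\tag{12}$$

If $x\in\mathbb X$ lies in no terminal cube, all cubes containing it are active. This forces $\sigma_n=0$ and $x$ to be an input, where the error vanishes.

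There are at most $3^dM$ terminal cubes at level zero. By Lemma C.1, there are at most $CD_N$ at each later level. The same lemma and $\sigma_N\le1$ give
$$\log(e/\sigma_N(x))\ge l_j:=\max\{1,c(1+j)\}$$
on terminal cubes of level $j$. Apply (12) to them with $\beta+\vartheta\log l_j$ in place of $\beta$. The probability that (5) fails is at most
$$C(M+D_N)(1+\beta)^qe^{-\beta/2}\sum_{j\ge0}(1+\vartheta\log l_j)^q\,l_j^{-\vartheta/2}.$$
The series converges because $\vartheta>2$. ∎

## D Proof of Theorem 3.4

We use the geometric Brascamp–Lieb inequality [17]. If unit vectors $u_i\in\mathbb R^n$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I$, then all nonnegative integrable $F_i$ satisfy
$$\int_{\mathbb R^n}\prod_iF_i(u_i^\top w)^{c_i}\,dw\le\prod_i\Big(\int_{\mathbb R}F_i\Big)^{c_i}.$$

**Lemma D.1.** *Let $Y\sim\mathcal N(0,\Sigma)$, where $\Sigma\preceq\Lambda I$ has positive diagonal. For all $a_i\in\mathbb R$ and $\beta_i\ge0$,*
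$$P\big(|Y_i-a_i|\le\sqrt{\beta_i\Sigma_{ii}}\ \ \forall i\big)\le\prod_i(1-G(\beta_i))^{\Sigma_{ii}/\Lambda}.$$

*Proof.* Let $u_i$ be the normalized columns of $\Sigma^{1/2}$, and put $c_i=\Sigma_{ii}/\Lambda$. Then $\sum_ic_iu_iu_i^\top=\Sigma/\Lambda\preceq I$. Complete this sum to $I$ with eigenvectors of $I-\Sigma/\Lambda$.

For the added indices, let $F_i$ be the standard normal density. For the original indices, restrict this density to the interval with center $a_i/\sqrt{\Sigma_{ii}}$ and radius $\sqrt{\beta_i}$. The powers of the densities multiply to the standard Gaussian density on $\mathbb R^n$, so the left side of the Brascamp–Lieb inequality is the probability in question. The interval has Gaussian measure at most $1-G(\beta_i)$. ∎

*Proof of Theorem 3.4.* The posterior covariance at the inputs is
$$K-K(K+\sigma_n^2I)^{-1}K=\sigma_n^2H\preceq\sigma_n^2I.$$
Applying Lemma D.1 conditionally on $y$ proves (6).

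For (7), take a maximal $1$-separated set $z_1,\dots,z_n\in\mathbb X$, so that $n\ge M$. Under Assumption 3.2, $S$ is at most a constant times the spectral density of some Matérn kernel. That kernel decays exponentially, so its Gram matrices on $1$-separated sets have uniformly bounded row sums. Hence $[k(z_j,z_l)]\preceq\Lambda I$ for some $\Lambda=\Lambda(d,k)$. Equivalently, $\sum_j\Phi(z_j)\Phi(z_j)^*\preceq\Lambda I$.

The posterior covariance $\Sigma$ at these points satisfies $\Sigma\preceq\Lambda I$ and
$$\operatorname{tr}\Sigma=n-\sum_j\langle B\Phi(z_j),\Phi(z_j)\rangle\ge M-\Lambda D_N.$$
Lemma D.1 and (6) now bound $1-p_N(\beta)$ by $e^{-\kappa G(\beta)}$, where
$$\kappa=\max\{D_N,\ M/\Lambda-D_N\}\ge\tfrac13(D_N+M/\Lambda).\qquad∎$$

## E Proof of Theorem 3.5

(i) The first claim follows from (2). For the second, fix $\varepsilon>0$ and let $\sqrt{\beta_\pm}=\sqrt{2\log D_N}\pm\varepsilon$. Then $D_N(1+\beta_+)^de^{-\beta_+/2}\to0$ and $D_NG(\beta_-)\to\infty$. Theorems 3.2 and 3.4 give $p_N(\beta_+)\to0$ and $p_N(\beta_-)\to1$.

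(ii) Let $h$ be the smallest dyadic side length with $N(h/2)^mh^{2\alpha}>\sigma_n^2$. Then $h\asymp N^{-1/(2\alpha+m)}$ and $nh\to\infty$. For large $N$, the inputs occupy $h^{-m}$ cubes of side $h$, each containing at least $N(h/2)^m$ of them. These cubes are active, so $D_N\ge ch^{-m}$ by Lemma C.1.

By Lemma C.2, all $\Phi(x_i)$ lie within distance $Ch^\alpha$ of a subspace of dimension at most $Ch^{-m}$. Bound the trace of $B$ using $B\preceq I$ on this subspace and $B\preceq A^*A/\sigma_n^2$ on its orthogonal complement. This gives
$$D_N\le Ch^{-m}+CNh^{2\alpha}/\sigma_n^2\le C'h^{-m}.$$
Thus $D_N\asymp N^{m/(2\alpha+m)}$, and (3) proves the claim. ∎

## F Proof of Theorem 4.1

By Appendix A, $p_N(\beta)\le\delta$. The closed loop satisfies
$$\dot r=-k_cr+f(x)-\nu_N(x),\qquad\dot e_1=-\lambda e_1+r.$$
On the event that the uniform bound holds, variation of constants gives $\limsup|r|\le\sqrt\beta\,\limsup\sigma_N(x(t))/k_c$ and $\limsup|e_1|\le\limsup|r|/\lambda$. ∎
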